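# MINIMAX BIAS OF EXACT DESIGNS FOR MISSPECIFIED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear model with $p$ parameters is fitted by ordinary least squares, while the true response contains an extra term from a reproducing kernel Hilbert space. Yue and Hickernell (1999) bounded the mean squared error of a given design by means of its bias discrepancy, and left open how small this quantity can be made with $n$ runs. We determine its minimax value, up to absolute constants, in terms of $n$, $p$, the maximum leverage, and the diagonal and eigenvalues of the kernel. No logarithmic factor is lost, and the dimension of the design region does not enter. The designs attaining this order have variance at most about that of the continuous uniform design. For first- and second-degree models with a bounded kernel, order $\epsilon^{-2}+p/\epsilon$ runs suffice for a worst-case bias of $\epsilon$, compared with $p/\epsilon^2$ for random designs.

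*Key words and phrases:* Bias discrepancy, exact designs, model-robust designs, reproducing kernel Hilbert spaces, vector balancing.

## 1. Introduction

Suppose that an experiment is run at points $x_1,\dots,x_n$ of a region $\mathcal X$ and yields

$$y_i=\theta^\top g(x_i)+h(x_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The vector $g=(g_1,\dots,g_p)^\top$ is known, the errors are uncorrelated with mean 0 and variance $\sigma^2$, and the function $h$ is left out of the fitted model. Accuracy is averaged over a probability measure $\mu$ on $\mathcal X$, usually the uniform one. We take $h$ from a separable Hilbert space $\mathcal H$ of measurable functions with reproducing kernel $K$, and identify $\theta$ by requiring

$$\int g\,h\,d\mu=0\quad\text{for all }h\in\mathcal H. \tag{1.2}$$

Protection against such a term goes back to Box and Draper (1959), and minimax versions were developed by Huber (1975) and Wiens (1992). Yue and Hickernell (1999) introduced the kernel formulation. Their main theorem expresses the worst squared bias of a design as a largest eigenvalue $J_{\rm b}$. It vanishes for the continuous design $\mu$, but its minimum for finite $n$ was found analytically only for a one-dimensional location model. Hickernell and Liu (2002) showed that uniform designs limit aliasing. When observations may be reweighted, sharp spectral bounds are known for $L_2$ approximation (Dolbeault, Krieg and Ullrich (2023), Chkifa et al. (2026)) and for integration (Neumayer, Schäfer and Ullrich (2026)).

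Three lines of work on equally weighted observations are closest to ours. Kernel thinning (Dwivedi and Mackey (2024), Carrell et al. (2025)) beats the order $1/n$ for the location model, where there is no information matrix to control. The Kadison–Singer theorems of Marcus, Spielman and Srivastava (2015) and Kyng, Luh and Song (2020) control that matrix, but give a squared bias of order $1/n$. Borodow (2026) treats ordinary least squares with bounded leverage and finitely many residual functions bounded in mean square. For fixed $p$ and $n\to\infty$ the worst case there has order $1/n$, and its leading constant is determined or bounded.

Let $G=\int gg^\top d\mu$ be nonsingular. Given $L$, $\kappa>0$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$, let $\mathcal M$ be the class of all $p$-parameter models satisfying (1.2) for which

$$g(x)^\top G^{-1}g(x)\le L,\qquad K(x,x)\le\kappa\qquad\text{for all }x,$$

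and the $j$th eigenvalue of the integral operator of $K$ on $L_2(\mu)$ is at most $\lambda_j$. Necessarily $L\ge p$. We show that, for $L\ge2p$ and $n\ge\max(CL,\kappa/\lambda_1)$, the worst case over $\mathcal M$ of the smallest attainable $J_{\rm b}$ lies between two absolute constant multiples of

$$B_n=\min\Big\{\frac\kappa n,\ \frac L{n^2}\sum_{j\ge1}\min(\kappa,n\lambda_j)\Big\}+\min\Big\{\frac{L\lambda_1}n,\ \frac{pL\kappa}{n^2}\Big\}. \tag{1.3}$$

The Kadison–Singer argument gives only the first entry of each minimum.

## 2. Development of Minimax Bounds

A design $\xi_n$ is a sequence of $n$ points, repetitions allowed, with $M=\sum_ig(x_i)g(x_i)^\top$ nonsingular. Let $\hat\theta$ be the least squares estimator and put $R(\xi_n,h)=E\int[(\hat\theta-\theta)^\top g]^2d\mu$. Theorem 1 of Yue and Hickernell (1999) can be written as

$$R(\xi_n,h)\le\sigma^2J_{\rm v}(\xi_n)+J_{\rm b}(\xi_n)\|h\|^2,$$

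where

$$J_{\rm v}=\operatorname{tr}(M^{-1}G),\qquad J_{\rm b}=\sup_{\|h\|\le1}\Big|G^{1/2}M^{-1}\sum_ig(x_i)h(x_i)\Big|^2 .$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Lengths of vectors are written $|\cdot|$, and $k^\top=\langle k,\cdot\rangle$ for $k\in\mathcal H$. The letter $C$ denotes absolute constants that may change from line to line.

**Theorem 1.** *There is an absolute constant $C$ such that, if $n\ge CL$ and $n\lambda_1\ge\kappa$, every model in $\mathcal M$ has a design $\xi_n$ with*

$$J_{\rm v}(\xi_n)\le\frac pn\Big(1+C\sqrt{L/n}\Big),\qquad J_{\rm b}(\xi_n)\le CB_n .$$

*Hence this one design satisfies, for all $\sigma$ and all $h\in\mathcal H$,*

$$R(\xi_n,h)\le\frac{\sigma^2p}n\Big(1+C\sqrt{L/n}\Big)+CB_n\|h\|^2 .$$

The design is obtained by repeatedly halving a large sample, as in kernel thinning. We need three lemmas. The first is the real case of Theorem 1.4 of Kyng, Luh and Song (2020).

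**Lemma 1.** *Let $w_1,\dots,w_N$ be vectors in a Euclidean space and $X_1,\dots,X_N$ independent random variables with finite support. There are values $\varepsilon_i$ in the support of $X_i$ such that*

$$\Big\|\sum_i(\varepsilon_i-EX_i)w_iw_i^\top\Big\|^2\le16\Big\|\sum_i\operatorname{Var}(X_i)|w_i|^2w_iw_i^\top\Big\| .$$

The second lemma is the main tool. It gives subgaussian signs, as in Banaszczyk (1998) and Bansal et al. (2019), that also balance an information matrix. The price is that a few signs are left undecided.

**Lemma 2.** *Let $a_1,\dots,a_N$ be vectors of length at most 1 in a Euclidean space, let $v_i\in\mathbb R^p$ satisfy $\sum_iv_iv_i^\top\preceq I$, and let $0<\eta\le1$. There is a random vector $z\in[-1,1]^N$ such that*

(i) $\|\sum_iz_iv_iv_i^\top\|\le\eta$ *for every outcome;*

(ii) $\Pr(|z_i|<1)\le128|v_i|^2/\eta^2$ *for every $i$;*

(iii) $E\exp\langle\omega,\sum_iz_ia_i\rangle\le\exp(2|\omega|^2)$ *for every vector $\omega$.*

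**Proof.** Write $Vz=\sum_iz_ia_i$, and let $\mathcal Z$ be the compact subset of the cube defined by (i). We claim that, for any $c_i>0$ and any finite set of vectors $\omega$ with weights $\pi_\omega>0$,

$$\inf_{z\in\mathcal Z}\Big\{\sum_ic_i1(|z_i|<1)+\sum_\omega\pi_\omega e^{\langle\omega,Vz\rangle}\Big\}\le\frac{128}{\eta^2}\sum_ic_i|v_i|^2+\sum_\omega\pi_\omega e^{2|\omega|^2}. \tag{2.1}$$

The functions on the left are bounded and lower semicontinuous. Thus (2.1) extends to nonnegative weights, and the minimax theorem (Sion (1958)) gives a law on $\mathcal Z$ satisfying (ii) and any finitely many of the inequalities (iii). Each inequality defines a weakly closed set of laws, so compactness gives the lemma.

To prove (2.1), put

$$\phi(z,\tau)=\tfrac14\log(\cosh4\tau+z\sinh4\tau),\qquad\chi(z,\tau)=\phi(z,\tau)-z\tau .$$

Jensen's inequality gives $\chi\ge0$ for $|z|\le1$, with equality if $z=\pm1$ or $\tau=0$. Differentiation gives

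$$\phi_{zz}=-4\phi_z^2,\qquad\chi_\tau=4(1-z^2)\phi_z. \tag{2.2}$$

For $z$ in the cube and a set $\mathcal J\subseteq\{1,\dots,N\}$ of suspended indices, define

$$F_\omega(z,\mathcal J)=\langle\omega,Vz\rangle+\min_\zeta\Big\{2|\omega-\zeta|^2+\sum_{i\notin\mathcal J}\chi(z_i,\langle\zeta,a_i\rangle)\Big\}. \tag{2.3}$$

This function is continuous in $z$, does not increase when $\mathcal J$ grows, and lies between $\langle\omega,Vz\rangle$ and $\langle\omega,Vz\rangle+2|\omega|^2$. Next let

$$Y_\pm(z)=\Big[\eta I-\sum_i\big\{\pm z_i+\tfrac\eta2(1-z_i^2)\big\}v_iv_i^\top\Big]^{-1},\qquad Y=Y_++Y_-,$$

on the part $\Omega$ of the cube where both bracketed matrices are positive definite. Then $0\in\Omega\subseteq\mathcal Z$ and $Y(0)\preceq(4/\eta)I$. For $\rho>0$ consider

$$\Phi(z,\mathcal J)=\sum_\omega\pi_\omega e^{F_\omega(z,\mathcal J)}+\sum_{i\in\mathcal J}c_i+\frac{32}\eta\sum_{i\notin\mathcal J}c_iv_i^\top Yv_i+\rho\,(\operatorname{tr}Y+N-|z|^2).$$

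The term $\rho\operatorname{tr}Y$ makes the sublevel sets compact, so $\Phi$ has a minimizer $(z,\mathcal J)$ with $z\in\Omega$. Adding an index to $\mathcal J$ cannot lower $\Phi$, and therefore

$$v_i^\top Yv_i\le\eta/32\qquad(i\notin\mathcal J). \tag{2.4}$$

Suppose that $\mathcal I=\{i\notin\mathcal J:|z_i|<1\}$ is not empty. In the following computation all coordinates, and the columns of $V$, are restricted to $\mathcal I$. Put $\psi_i=1-z_i^2$, $\Psi=\operatorname{diag}(\psi_i)$ and $\Gamma=I+\Psi^{1/2}V^\top V\Psi^{1/2}$. We move $z$ along a line with random direction

$$d=\Psi^{1/2}\Gamma^{-1}\gamma,\qquad\gamma\text{ standard normal}.$$

Since $\Gamma\succeq I$ and $(\Gamma^{-2})_{ii}\ge(\Gamma_{ii})^{-2}\ge1/4$,

$$E\,dd^\top\preceq\Psi,\qquad E\,d_i^2\ge\psi_i/4. \tag{2.5}$$

For each $\omega$, hold $\zeta$ in (2.3) at its optimal value for $z$. This replaces $F_\omega$ by a smooth majorant that agrees with it at $z$. Let $\beta_i=\phi_z(z_i,\langle\zeta,a_i\rangle)$. By (2.2), optimality of $\zeta$ gives $\omega-\zeta=V\Psi\beta$. The first derivative of the majorant along $d$ is therefore

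$$\langle\omega-\zeta,Vd\rangle+\beta^\top d=\beta^\top(\Psi V^\top V+I)d=\beta^\top\Psi^{1/2}\gamma,$$

whose mean square is $\sum_i\psi_i\beta_i^2$. The second derivative is $-4\sum_i\beta_i^2d_i^2$, whose mean is at most $-\sum_i\psi_i\beta_i^2$. So the exponential of the majorant has a second derivative with nonpositive mean.

For the resolvents, put $Z_\pm=\sum_i(\pm1-\eta z_i)d_iv_iv_i^\top$. Along $d$,

$$Y_\pm''=Y_\pm\Big(2Z_\pm Y_\pm Z_\pm-\eta\sum_id_i^2v_iv_i^\top\Big)Y_\pm .$$

For any vector $f$, the quantity $f^\top Z_\pm Y_\pm Z_\pm f$ is a nonnegative quadratic form in $d$. Hence (2.4) and (2.5) give

$$2E\,Z_\pm Y_\pm Z_\pm\preceq8\sum_i\psi_i(v_i^\top Y_\pm v_i)v_iv_i^\top\preceq\frac\eta4\sum_i\psi_iv_iv_i^\top\preceq\eta\sum_iE(d_i^2)v_iv_i^\top ,$$

so that $EY_\pm''\preceq0$. Finally, $-\rho|z|^2$ has a second derivative with strictly negative mean. In some direction, then, a smooth majorant touching $\Phi$ at its minimizer has a negative second derivative. This is impossible, so $\mathcal I$ is empty.

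It follows that $|z_i|<1$ implies $i\in\mathcal J$. The left side of (2.1) is thus at most $\Phi(z,\mathcal J)\le\Phi(0,\emptyset)$. Letting $\rho\to0$ proves (2.1). ∎

The third lemma combines a net with the Gaussian averaging used by Hsu, Kakade and Zhang (2012).

**Lemma 3.** *Let $u_i\in\mathbb R^p$ and $k_i\in\mathbb R^m$ have length at most 1. Suppose that, for all vectors $\alpha$ and matrices $\Theta$,*

$$E\exp\sum_iz_i(\alpha_i+u_i^\top\Theta k_i)\le\exp\{6|\alpha|^2+6\|\Theta\|_F^2\}. \tag{2.6}$$

*Then $E\|\sum_iz_iu_ik_i^\top\|^2\le C\big(p+\min\{m,\|\sum_iu_iu_i^\top\|\}\big)$.*

**Proof.** For a unit vector $f\in\mathbb R^p$ let $X_f=\sum_iz_i(f^\top u_i)k_i$ and $\Sigma=\sum_i(f^\top u_i)^2k_ik_i^\top$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above 1, and put $\Sigma'=\Pi+(I-\Pi)\Sigma$. Then $0\preceq\Sigma'\preceq I$ and

$$\operatorname{tr}\Sigma'\le m':=\min\Big\{m,\Big\|\sum_iu_iu_i^\top\Big\|\Big\}.$$

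Taking $\Theta=f\omega^\top\Pi$ and $\alpha_i=(f^\top u_i)\,\omega^\top(I-\Pi)k_i$ in (2.6) gives $E\exp(\omega^\top X_f)\le\exp(6\omega^\top\Sigma'\omega)$. Averaging over $\omega\sim N(0,I/24)$,

$$E\exp(|X_f|^2/48)\le\det(I-\Sigma'/2)^{-1/2}\le e^{m'/2}.$$

The operator norm in question is at most twice the maximum of $|X_f|$ over a $\frac12$-net of at most $5^p$ unit vectors. By Jensen's inequality its mean square is at most $192(p\log5+m'/2)$. ∎

**Proof of Theorem 1.** We may take $G=I$. Put $u(x)=g(x)/\sqrt L$ and $k(x)=K(\cdot,x)/\sqrt\kappa$, both of length at most 1, and define

$$t=\frac nL,\quad b=\frac{n\lambda_1}\kappa,\quad D=\sum_j\min\Big(1,\frac{n\lambda_j}\kappa\Big),\quad\Delta=\min(t,D)+\min(p,b).$$

Then $b,D\ge1$ and $B_n=L\kappa\Delta/n^2$. By hypothesis, $t$ exceeds any absolute constant that we need.

For a design write $U=\sum_iu(x_i)u(x_i)^\top$ and $A=\sum_iu(x_i)k(x_i)^\top$. Then $J_{\rm v}=\operatorname{tr}(U^{-1})/L$ and $J_{\rm b}=(\kappa/L)\|U^{-1}A\|^2$. It is enough to find $n$ points, and a subsequence of them with matrix $U'$, such that

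$$\|A\|^2\le C\Delta,\qquad\|U'-tI\|\le t/2,\qquad\|U'-tI\|_F\le C\sqrt{pt}. \tag{2.7}$$

Indeed, we then have $U\succeq U'\succeq tI/2$ and $\operatorname{tr}U^{-1}\le p/t+2t^{-2}\sqrt p\,\|U'-tI\|_F$.

*Step 1: a finite pool.* By assumption,

$$n\int uu^\top d\mu=tI,\quad\int uk^\top d\mu=0,\quad\Big\|n\int kk^\top d\mu\Big\|\le b,\quad n\int|k|^2d\mu\le bD .$$

If $D<\infty$, let $P$ project onto the eigenvectors of $\int kk^\top d\mu$ whose indices $j$ satisfy $n\lambda_j\ge\kappa$. Then $\operatorname{rank}P\le D$ and $n\int|(I-P)k|^2d\mu\le D$. If $D=\infty$, put $P=0$.

Fix a positive integer $n_0\le n$, and let $t_0=n_0/L$. By the law of large numbers in Hilbert space, for some $H$ there are $N=2^Hn_0$ points whose vectors $u_i,k_i$ satisfy, with $y=2^{-H}$,

$$\begin{gathered}\Big\|y\sum u_iu_i^\top-t_0I\Big\|\le1,\qquad\Big\|y\sum u_ik_i^\top\Big\|\le1,\qquad\Big\|y\sum k_ik_i^\top\Big\|\le2b,\\ y\sum|u_i|^2\le2pt,\qquad y\sum|k_i|^2\le2bD,\qquad y\sum|(I-P)k_i|^2\le2D.\end{gathered} \tag{2.8}$$

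From now on we work in the finite-dimensional span of the $k_i$ and $Pk_i$. We use the fact that the norm of a nonnegative definite block matrix is at most the sum of the norms of its diagonal blocks.

*Step 2: the case $t\le D$, $b\le p$.* Here $\Delta=t+b$. Take $n_0=n$, $\beta=\max(1,b/t)$ and $w_i=(u_i,L^{-1/2},\beta^{-1/2}k_i)$. Then $|w_i|^2\le3$, and $W=y\sum w_iw_i^\top$ has norm at most $5t$. Put $\delta=16/\sqrt t\le1/3$. For each $\alpha\in[0,1]$, Lemma 1 with Bernoulli variables of mean $\alpha y$ gives a set $S(\alpha)$ with

$$\Big\|\sum_{i\in S(\alpha)}w_iw_i^\top-\alpha W\Big\|\le\delta t .$$

The middle diagonal entry shows that $|S(\alpha)|$ is within $\delta n$ of $\alpha n$. Thus $S(1-\delta)$ has between $(1-2\delta)n$ and $n$ points, and $S(3\delta)$ has at least $2\delta n$. Complete the first set to exactly $n$ points by appending points of the second. These contribute a matrix of norm at most $16\delta t$, so the design satisfies $\|\sum w_iw_i^\top-W\|\le22\delta t=352\sqrt t$. Its blocks give $\|U-tI\|\le C\sqrt t$ and $\|A\|^2\le C\beta t\le C\Delta$, which proves (2.7).

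Two cases remain:

(a) $t\le D$ and $p<b$, so that $\Delta=t+p$;

(b) $D<t$, so that $\Delta=D+\min(p,b)\ge\min(p,b+D)$.

*Step 3: halving.* We construct random sets $\{1,\dots,N\}=S_H\supseteq\dots\supseteq S_0$. Write

$$U_l=2^{-l}\sum_{S_l}u_iu_i^\top,\qquad A_l=2^{-l}\sum_{S_l}u_ik_i^\top,\qquad T_l=2^{-l}\sum_{S_l}k_ik_i^\top .$$

Suppose $l\ge1$ and $S_l$ is given, with $\|U_l\|\le2t$. Apply Lemma 2 on $S_l$ with

$$a_i=3^{-1/2}(e_i,\,u_ik_i^\top,\,1),\qquad v_i=(2^{l+1}t)^{-1/2}u_i,\qquad\eta=2^{-l/4}/100,$$

where the $e_i$ are coordinate vectors. Conditionally on $S_l$, property (iii) gives (2.6). Expanding (iii) at $\omega=0$ also gives, for any Euclidean vectors $f_i$,

$$E\Big|\sum z_if_i\Big|^2\le12\sum|f_i|^2,\qquad E\Big(\sum z_i\Big)^2\le12. \tag{2.9}$$

We now settle the undecided signs. Let $\mathcal J=\{i\in S_l:|z_i|<1\}$ and put

$$q_l=|\mathcal J|,\qquad s_l=\sum_{\mathcal J}|k_i|^2,\qquad\tau_l=\min(q_l,2^{l+1}t)\ge\Big\|\sum_{\mathcal J}u_iu_i^\top\Big\| .$$

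Choose $\gamma>0$ with $\gamma^2(1+\gamma^2)s_l=\tau_l$, or $\gamma=1$ if $s_l=0$. For $w_i=(u_i,\gamma k_i)$,

$$\Big\|\sum_{\mathcal J}|w_i|^2w_iw_i^\top\Big\|\le\tau_l+\gamma^2s_l+\gamma^2(1+\gamma^2)s_l\le3\tau_l .$$

Apply Lemma 1 on $\mathcal J$ to signs with means $z_i$, and put $\varepsilon_i=z_i$ off $\mathcal J$. If $s_l>0$, then $\tau_l/\gamma^2=(1+\gamma^2)s_l\le s_l+\sqrt{\tau_ls_l}$. So in all cases

$$\Big\|\sum(\varepsilon_i-z_i)u_iu_i^\top\Big\|^2\le48\tau_l,\qquad\Big\|\sum(\varepsilon_i-z_i)u_ik_i^\top\Big\|^2\le48\big(s_l+\sqrt{\tau_ls_l}\big). \tag{2.10}$$

Take the lexicographically first such $\varepsilon$, and multiply the pair $(z,\varepsilon)$ by an independent uniform sign. This preserves all the properties above. Finally put $S_{l-1}=\{i\in S_l:\varepsilon_i=1\}$.

We have $U_{l-1}-U_l=2^{-l}\sum_{S_l}\varepsilon_iu_iu_i^\top$, and similarly for $A_l$, $T_l$ and $2^{-l}|S_l|$. By (i) and (2.10),

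$$\|U_{l-1}-U_l\|\le2^{-l/4}t/50+10\cdot2^{-l/2}\sqrt t .$$

Summing, we find that at every level reached

$$\|U_l-t_0I\|\le1+t/9+25\sqrt t\le t/4. \tag{2.11}$$

In particular $\|U_l\|\le2t$, so the construction continues down to $S_0$.

*Step 4: the bias.* Expectations are now unconditional. By symmetry $\Pr(i\in S_l)=2^ly$. Hence (ii) and (2.8) give

$$Eq_l\le C2^{l/2}p,\qquad Es_l\le C2^{l/2}bD/t. \tag{2.12}$$

We claim that

$$E\Big\|\sum_{S_l}\varepsilon_iu_ik_i^\top\Big\|^2\le C2^l\Delta. \tag{2.13}$$

Consider first the contribution of $\varepsilon-z$. We always have $s_l+\sqrt{\tau_ls_l}\le2q_l$, which has mean at most $C2^lp$. In case (b), the bounds $\tau_l\le2^{l+1}t$ and (2.12) also give

$$E\big(s_l+\sqrt{\tau_ls_l}\big)\le C2^l\big(b+\sqrt{bD}\big)\le C2^l(b+D).$$

By (2.10), this contribution has mean square at most $C2^l\Delta$ in both cases.

Next consider $X=\sum_{S_l}z_iu_ik_i^\top$. In case (a), Lemma 3 gives $E\|X\|^2\le C(p+2^lt)$, as required. In case (b), sum the increments of $T_l$, using (2.9) with $f_i=k_ik_i^\top$ for $z$, and the bound $2s_j$ for $\varepsilon-z$ at level $j$. This gives

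$$E\|T_l\|\le2b+\sum_{j=l+1}^H2^{-j}\big(\sqrt{24\cdot2^jbD}+2Es_j\big)\le C(b+D).$$

Condition (2.6) remains true for the pairs $(Pk_i,u_i)$ in place of $(u_i,k_i)$. So Lemma 3 yields

$$E\|XP\|^2\le C\big(D+\min\{p,2^lE\|T_l\|\}\big)\le C2^l\Delta .$$

By (2.8) and (2.9), $E\|X(I-P)\|_F^2\le24\cdot2^lD$. This proves (2.13). Therefore

$$E\|A_0\|\le1+C\sum_{l\ge1}2^{-l/2}\sqrt\Delta\le C\sqrt\Delta .$$

*Step 5: the number of runs.* In the same way, (2.8)–(2.10) and (2.12) give

$$E\|U_0-t_0I\|_F\le\sqrt p+C\sum_{l\ge1}2^{-l}\sqrt{2^lpt}\le C\sqrt{pt},$$

$$E\big||S_0|-n_0\big|\le\sum_{l=1}^H2^{-l}(\sqrt{12}+2Eq_l)\le Cp .$$

By Markov's inequality there is an absolute constant $C_1$, independent of $n_0$, such that some outcome has

$$\|A_0\|\le C_1\sqrt\Delta,\qquad\|U_0-t_0I\|_F\le C_1\sqrt{pt},\qquad\big||S_0|-n_0\big|\le C_1p .$$

Take $n_0=n-\lceil C_1p\rceil$. Since $p\le L$, we have $t-t_0\le C_1+1$. Together with (2.11), this shows that $U'=U_0$ meets the last two requirements of (2.7).

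Moreover $0\le n-|S_0|\le Cp$. Draw the missing points independently from $\mu$. Their contribution to $A$ has mean zero and mean squared Frobenius norm at most

$$Cp\int|u|^2|k|^2d\mu\le C\min(p,bD/t)\le C\Delta .$$

Some choice of these points therefore completes (2.7). ∎

**Remark 1.** The $\lambda_j$ are only upper bounds. If $n\lambda_1<\kappa$, one may raise $\lambda_1$ to $\kappa/n$, which adds at most $2L\kappa/n^2$ to $B_n$. Theorem 1 thus gives a bound for every $n\ge CL$.

**Remark 2.** Step 2 is valid in all cases and gives $J_{\rm b}\le C(\kappa+L\lambda_1)/n$. That bound is essentially known, and stacking the vectors is the device used for matrix products by Cohen, Nelson and Woodruff (2016). The improvement comes from Steps 3 to 5.

Several ideas in Lemma 2 are borrowed. The direction $d$ is modelled on the Gram–Schmidt walk of Bansal et al. (2019) and Harshaw et al. (2024), and the minimax step follows Dadush et al. (2019). The resolvent barrier is that of Batson, Spielman and Srivastava (2012), and partial signings with spectral bounds appear in Reis and Rothvoss (2020). Reserves that shrink with $1-z_i^2$ are used by Bansal, Laddha and Vempala (2022) and, for matrices, by Ezeunala and Jiang (2026) and Kathuria (2026). Ercan (2026) gives other laws of signs that combine matrix constraints with distributional bounds. Our argument depends on having (ii) together with (i) and (iii).

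The next theorem shows that the order $B_n$ cannot be lowered. It covers all designs, including those whose information matrix is far from $nG$. Small cells of high leverage, on which it rests, are also used in the lower bounds of Borodow (2026).

**Theorem 2.** *Let $2p\le L\le n$ and $n\lambda_1\ge\kappa$. There is a model in $\mathcal M$, with $\mu$ uniform on $[0,1]$, for which every design satisfies $J_{\rm b}(\xi_n)\ge B_n/720$.*

**Proof.** Rescale so that $\kappa=1$, and keep the notation $t,b,D,\Delta$. The cells below are disjoint intervals, outside which all functions vanish. The regressors have disjoint supports and unit norm. Hence $G=I$, and the bias of $\hat\theta_j$ is $\sum_ig_j(x_i)h(x_i)/\sum_ig_j(x_i)^2$.

*First model.* For each $j\le p$ take a small cell of length $1/(8n)$ and a large cell of length $1/(2p)$. Let $g_j$ equal $\sqrt L$ on the former and $\gamma$ on the latter, where $\gamma^2=2p(1-L/(8n))\in[p,2p]$. Put $a^2=\min(1,b/p)$. Let $\mathcal H$ be spanned by a function $h$, of norm 1, that equals $a$ on the small cells and $-a\sqrt L\,p/(4n\gamma)$ on the large ones. Then (1.2) holds, $|h|\le1$, and $\int h^2d\mu\le pa^2/n\le\lambda_1$. So the model is in $\mathcal M$.

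Suppose a design has $n_j$ points in the $j$th small cell and $m_j$ in the $j$th large cell, and put $\nu_j=pm_j/(4n)$. The bias of $\hat\theta_j$ has absolute value

$$\frac{a\sqrt L\,|n_j-\nu_j|}{Ln_j+\gamma^2m_j}\ge\frac{a\sqrt L}n\cdot\frac{|n_j-\nu_j|}{n_j+8\nu_j}.$$

Since $\sum_j\nu_j\le p/4$, at least half of the indices have $\nu_j\le1/2$. For these the last ratio is at least $1/10$, because $n_j$ is an integer. Thus

$$J_{\rm b}\ge\frac{L\min(p,b)}{200n^2}. \tag{2.14}$$

If $\min(t,D)\le2$, then $\Delta\le3\min(p,b)$ and the theorem follows.

*Second model.* Suppose $\min(t,D)>2$. Put $\rho_j=\min(1,n\lambda_j)$, so that $\rho_1=1$. Let $m$ be the first index for which $\rho:=\rho_2+\dots+\rho_m\ge\min(t,D)/2$. Then $1\le\rho\le t$.

Take small cells of lengths $\delta_j=\rho_j/(8n)$, $2\le j\le m$, whose total length is at most $1/(8L)$, and one large cell of length $1/2$. Let $g_1$ equal $\sqrt L$ on the small cells and $\gamma$ on the large one, where $\gamma^2=2(1-L\rho/(8n))\in[1,2]$. Each other regressor equals $\sqrt L$ on its own cell of length $1/L$. These cells fit in $[0,1]$ because $L\ge2p$.

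Let $K(x,w)=k(x)^\top k(w)$, where $k(x)\in\mathbb R^m$ equals

$$k_j=\tfrac12(e_j+\rho^{-1/2}e_1)\ \text{ on small cell }j,\qquad-\frac{2\sqrt L}\gamma\sum_j\delta_jk_j\ \text{ on the large cell},$$

and vanishes elsewhere. Then (1.2) holds and $|k(x)|\le1$. By the Cauchy–Schwarz inequality,

$$\int kk^\top d\mu\preceq2\sum_j\delta_jk_jk_j^\top\preceq\frac1{8n}\operatorname{diag}(\rho_1,\dots,\rho_m),$$

so this model is also in $\mathcal M$.

Suppose a design has $n_j$ points in small cell $j$ and $4n\nu$ points in the large cell, so that $\nu\le1/4$. Put $\zeta=\sum_jn_j/\rho$. Then $\sum_ig_1(x_i)k(x_i)=\sqrt L\sum_j(n_j-\nu\rho_j)k_j$, which has squared length

$$\frac L4\Big\{\sum_j(n_j-\nu\rho_j)^2+\rho(\zeta-\nu)^2\Big\}.$$

Since $n_j$ is an integer, $(n_j-\nu\rho_j)^2\ge n_j/2\ge2\nu n_j$. The squared length is therefore at least $L\rho(\zeta^2+\nu^2)/4$. On the other hand,

$$\sum_ig_1(x_i)^2\le n(\zeta+8\nu)\le n\sqrt{65(\zeta^2+\nu^2)}.$$

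The worst bias of $\hat\theta_1$ alone now gives

$$J_{\rm b}\ge\frac{L\rho}{260n^2}\ge\frac{L\min(t,D)}{520n^2}. \tag{2.15}$$

The larger of the bounds (2.14) and (2.15) is at least $L\Delta/(720n^2)$. ∎

**Remark 3.** Yue and Hickernell choose designs by the compound criterion $J(\xi_n;r)=rJ_{\rm v}+(1-r)J_{\rm b}$. Every design has

$$J_{\rm v}\ge p^2/\operatorname{tr}(G^{-1}M)\ge p^2/(nL). \tag{2.16}$$

For a one-way layout with $p$ equal cells, the middle expression equals $p/n$. Combining this with Theorems 1 and 2 gives, for $L\ge2p$ and $n\ge\max(CL,\kappa/\lambda_1)$,

$$\sup_{\mathcal M}\ \inf_{\xi_n}J(\xi_n;r)\asymp r\,\frac pn+(1-r)B_n,\qquad0\le r\le1,$$

with absolute constants. For each model, one design meets this bound for all $r$ at once.

## 3. Illustrative Examples

**Example 1.** *First- and second-degree models with a bounded kernel.* Let $\mu$ be uniform on $[0,1]^s$. The squares of the orthonormal linear, quadratic and interaction terms are at most 3, 5 and 9. We may thus take $L=3p$ for the first-degree model and $L=9p$ for the second-degree model. Assume only that $K(x,x)\le1$, so that $\kappa=1$ and $\lambda_j=1$ are admissible. For $n\ge Cp$, in every dimension $s$, Theorem 1 gives

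$$J_{\rm b}\le C\Big(\frac1n+\frac{p^2}{n^2}\Big).$$

Hence $C(\epsilon^{-2}+p/\epsilon)$ runs suffice for $J_{\rm b}\le\epsilon^2\le1$, whereas the bound of Remark 2 calls for order $p/\epsilon^2$. Random designs show the same loss. If $\mathcal H$ is spanned by a unit-norm function with values $\pm1$, then for independent uniform points $nJ_{\rm b}$ tends in law to $\chi^2_p$, by the central limit theorem.

By (2.16), the efficiency $\inf_\xi J(\xi;r)/J(\xi_n;r)$ of the design in Theorem 1 is at least

$$\frac pL\Big\{1+C\sqrt{p/n}+C\,\frac{1-r}r\Big(\frac1p+\frac pn\Big)\Big\}^{-1}.$$

For fixed $r>0$ this stays bounded away from zero as the dimension grows.

**Example 2.** *Polynomially decaying eigenvalues.* Let $\kappa=1$, $L=3p$ and $\lambda_j=j^{-\alpha}$ with $\alpha>1$. Then $D\asymp n^{1/\alpha}$, with constants depending only on $\alpha$. For $\alpha<2$ the minimax bias discrepancy passes through three regimes:

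$$\sup_{\mathcal M}\ \inf_{\xi_n}J_{\rm b}\asymp\begin{cases}p^2/n^2,&n\le p^2,\\ 1/n,&p^2\le n\le p^{\alpha/(\alpha-1)},\\ p\,n^{1/\alpha-2},&n\ge p^{\alpha/(\alpha-1)},\end{cases}$$

always for $n\ge Cp$. For $\alpha\ge2$ the middle regime disappears, and the other two meet at $n=p^\alpha$. The bound of Remark 2 is of order $p/n$ throughout.

## 4. Summary

The error bound of Yue and Hickernell has been optimized over exact designs, up to absolute constants and in the worst case over a class of models. The resulting order (1.3) shows how the attainable bias depends on the number of runs, the size and leverage of the model, and the spectrum of the kernel. It is reached by ordinary least squares, with a variance term at most $(1+C\sqrt{L/n})\,\sigma^2p/n$.

The proof establishes existence, and its constants are large. The extremal models depend on $n$ and are piecewise constant, so a particular smooth model may admit a faster rate. The minimax order has not been determined here when $n<CL$, when $n\lambda_1<\kappa$, or when $L<2p$.
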